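# CRITICAL DECAY RATES FOR THE NUMBER OF SUPPORT POINTS OF MAXIMIN AND BAYESIAN OPTIMAL DESIGNS

Claude

*Autonomous unpublished manuscript*

Braess and Dette showed that standardized maximin and Bayesian $D$-optimal designs have many support points on long parameter intervals if the efficiency of a local design decays fast enough in the misspecification $z$. We determine how far their decay conditions can be weakened in models with $m$ parameters, one of them nonlinear. Under their other assumptions, the rate $o(z^{-m})$ suffices for both criteria and the rate $O(z^{-m})$ for neither. The rate $O(z^{-\gamma})$ with $\gamma>m$ forces at least $cB^{(\gamma-m)/(m(\gamma-1))}$ support points on an interval of length $B$, and this exponent is best possible. The two criteria separate in analytic models that are given in closed form, in the sense of o-minimality. There the maximin criterion needs no rate at all. For the Bayesian criterion, under a structural condition natural for exponential families, $o(1/z)$ suffices for every $m$ and $O(1/z)$ does not. We also correct two statements of Braess and Dette, on uniform priors and on several nonlinear parameters.

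**1. Robust designs and the size of their support.** Let $Y$ be a response from an exponential family with mean $\eta(x,\theta)$, where $x$ lies in a design space $\mathcal X$ and $\theta=(\alpha,\beta)\in\mathbb R^{m-1}\times\mathbb R$. We assume that $\beta$ is the only nonlinear parameter, in the sense that

$$\operatorname{Var}[Y|x]^{-1/2}\,\frac{\partial\eta}{\partial\theta}(x,\theta)=S(\theta)^Tf(x,\beta)\tag{1.1}$$

with a nonsingular matrix $S(\theta)$. This matrix has no influence on $D$-optimality. A design $\xi$ is a finitely supported probability measure on $\mathcal X$, and we put $M(\xi,\beta)=\int f(x,\beta)f(x,\beta)^T\,d\xi(x)$. A local $D$-optimal design $\xi[\beta]$ maximizes the determinant $|M(\xi,\beta)|$. We write $\Delta(\beta)$ for the maximum and call

$$E(\xi,\beta)=|M(\xi,\beta)|/\Delta(\beta)$$

the efficiency of $\xi$. It is the $m$th power of the usual $D$-efficiency. Given an interval $\mathcal B=[\beta_{\min},\beta_{\max}]$ and a prior $\pi$ on it, *standardized maximin* and *Bayesian* $D$-optimal designs maximize, respectively,

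$$\Phi(\xi)=\min_{\beta\in\mathcal B}E(\xi,\beta),\qquad \Psi(\xi)=\int_{\mathcal B}\log E(\xi,\beta)\,\pi(d\beta).$$

Computations by Chaloner and Larntz [3], Dette and Biedermann [4] and others indicated that these designs gain support points as knowledge about $\beta$ becomes vaguer. Conditions under which one point remains optimal were given by Chaloner [2] and Dette and Neugebauer [5]. Similar growth occurs in games with bell-shaped kernels (Karlin [7]) and in the amplitude-constrained Gaussian channel, where superlinear lower bounds are now available [6]. Those results use special properties of the kernel.

To our knowledge, the only general sufficient conditions for regression models are those of Braess and Dette [1]. Their main hypothesis concerns the efficiency $\varphi(z)$ of a local design whose parameter is misspecified by $z$. They require $\varphi(z)=O(z^{-\gamma})$ with $\gamma>m$ for the maximin criterion, and $\varphi(z)=O(\exp(-z^\gamma))$ with $\gamma>0$ for the Bayesian criterion. They offer this difference as the reason why maximin designs tend to have more points.

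We find the critical rates, which are shown in the table. Each rate $o(\cdot)$ is sufficient under the other assumptions of [1], and none can be replaced by $O(\cdot)$.

| Class of models | Maximin | Bayesian |
|---|---|---|
| All models (1.1) | $o(z^{-m})$ | $o(z^{-m})$ |
| Tame analytic models | no rate needed | $o(z^{-1})$ |

Tame models are defined in Section 2. They include those built from polynomials, exponentials and logarithms. The last entry also assumes a tame smooth scale and the structural condition (5.1).

Section 3 treats general models and gives the slowest possible growth of the support. Sections 4 and 5 deal with maximin and Bayesian designs in tame models, and Section 5 also decides when a uniform prior on a scale parameter produces a growing support. Conclusions follow in Section 6. The proofs, and an example with several nonlinear parameters, are in the Appendix.

**2. Preliminaries.** The intervals $\mathcal B$ are compact subintervals of a fixed interval $\mathcal P$. We assume that each $f(x,\cdot)$ is continuous, that a local design $\xi[\beta]$ exists and has been chosen for each $\beta\in\mathcal P$, and that $\Delta$ is positive and continuous. Put

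$$Q(\beta,\tilde\beta)=E(\xi[\tilde\beta],\beta),\qquad I_m(x_1,\dots,x_m,\beta)=\det\bigl(f(x_1,\beta),\dots,f(x_m,\beta)\bigr)^2 .$$

A *scale* is a continuous nondecreasing function $\ell$ on $\mathcal P$, and $B=\ell(\beta_{\max})-\ell(\beta_{\min})$ is the length of $\mathcal B$ in this scale. The conditions of [1] are as follows. For a nonincreasing function $\varphi$ and some $\lambda>0$,

$$Q(\beta,\tilde\beta)\le\varphi(|\ell(\beta)-\ell(\tilde\beta)|),\tag{2.1}$$

$$Q(\beta,\tilde\beta)\ge\tfrac12\qquad\text{if }|\ell(\beta)-\ell(\tilde\beta)|\le\lambda .\tag{2.2}$$

For all $x_1,\dots,x_m\in\mathcal X$ there are $\tilde\beta_1,\dots,\tilde\beta_m\in\mathcal B$ with

$$I_m(x_1,\dots,x_m,\beta)\le c_0\sum_{j=1}^m|M(\xi[\tilde\beta_j],\beta)|\qquad(\beta\in\mathcal B).\tag{2.3}$$

In the Bayesian case the prior satisfies

$$\pi(d\beta)\ge c_1B^{-1}\ell(d\beta)\qquad\text{on }\mathcal B.\tag{2.4}$$

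Here $\varphi$ and the positive constants $\lambda,c_0,c_1$ do not depend on $\mathcal B$. The same holds for the positive constants $c,C$ below, which may change from line to line.

If all local designs have $m$ support points, of which $m_\eta<m$ are common to all of them, we put $r=m-m_\eta$. Otherwise we put $r=m$. The maximin theorem of [1] is proved there for $\gamma>r$.

We use the equivalence theorem for the Bayesian criterion (see [3]). A design $\xi$ with $\Psi(\xi)>-\infty$ is optimal if and only if

$$d(x,\xi):=\int_{\mathcal B}f(x,\beta)^TM(\xi,\beta)^{-1}f(x,\beta)\,\pi(d\beta)\le m\qquad(x\in\mathcal X).\tag{2.5}$$

Equality then holds on the support of every optimal design. No further regularity is needed: necessity follows from Fatou's lemma applied to $\Psi((1-\varepsilon)\xi+\varepsilon\delta_x)$, and the other assertions from $\log|A|\le\operatorname{tr}A-m$.

DEFINITION 2.1. Fix an o-minimal expansion of the real field [9], and call its definable sets and functions *tame*. A model is *tame analytic* if $f$ is tame on $\mathcal X\times\mathcal P$ and each $f(x,\cdot)$ is real analytic.

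By Wilkie [10], the structure can be chosen so that polynomials, $\exp$, $\log$, real powers, $\arctan$ and the normal distribution function are all tame. We need only two facts from [9], Chapters 1 and 3.

- Whatever is defined from tame objects by finitely many logical operations and quantifiers over the reals is tame. This covers compositions, suprema and derivatives.
- (*Uniform finiteness.*) For a tame set in $\mathbb R^n\times\mathbb R$ there is a number $K$ such that each fiber in $\mathbb R$ is a union of at most $K$ points and intervals.

**3. Optimal designs in general models.** The first result treats both criteria at once. For $\gamma>r$ let

$$\kappa=\frac{\gamma-r}{r(\gamma-1)}.$$

THEOREM 3.1. *Assume* (2.1)–(2.3). *Let $N$ be the number of support points of a standardized maximin $D$-optimal design, or of a Bayesian $D$-optimal design for a prior satisfying* (2.4).

(i) *If $\varphi(z)=o(z^{-r})$, then $N\to\infty$ as $B\to\infty$.*

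(ii) *If $\varphi(z)\le Cz^{-\gamma}$ with $\gamma>r$, then $N\ge cB^{\kappa}$.*

The proof refines that of [1]. In the Bayesian case we use (2.5) instead of comparing values of $\Psi$, which removes the need for exponential decay. The main result of this section is that neither part can be improved.

THEOREM 3.2. *Let $1\le r\le m$ and $\gamma\ge r$. There are a model* (1.1) *with normal homoscedastic errors and a sequence of integers $L_k\uparrow\infty$ with the following properties. The design space is $[0,1]$, $\alpha$ ranges over a ball, $\mathcal P=[0,\infty)$, and $\eta$ is continuous and infinitely differentiable in $\theta$. The local designs $\xi[\beta]$ have $m$ points, of which $m-r$ are common. Conditions* (2.1)–(2.3) *hold on the intervals $\mathcal B=[0,L_k]$ with $\ell(\beta)=\beta$ and $\varphi(z)=C(1+z)^{-\gamma}$. On these intervals, with the uniform prior:*

(i) *If $\gamma=r$, the standardized maximin and the Bayesian $D$-optimal designs are unique, coincide and have exactly $m$ support points.*

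(ii) *If $\gamma>r$, optimal designs exist for both criteria, and each has at most $CL_k^{\kappa}$ support points.*

The models contain two kinds of design points. *Narrow* points are very informative near one value of $\beta$, and they make up the local designs. *Broad* points are slightly informative on a large set, and they make up the robust designs.

For part (ii), a parameter range is cut into $n^r$ cells, each labeled by $r$ digits. A broad point is informative in the $j$th direction wherever the $j$th digit has a given value, so that $rn$ points serve all $n^r$ cells. The difficulty is to obtain this pattern from the gradient of a regression function while keeping (2.3) for tuples that mix the two kinds of points.

REMARK 3.3. The critical rate and the slowest growth are the same for both criteria. Hence the difference between the two decay conditions in [1] comes from the method of proof.

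**4. Standardized maximin $D$-optimal designs in tame models.** The models of Theorem 3.2 are not given in closed form. For models that are, all three conditions (2.1)–(2.3) can be dropped.

THEOREM 4.1. *In a tame analytic model there is, for every $N$, a constant $c_N>0$ with the following property. If $\xi$ is standardized maximin $D$-optimal on some compact interval $\mathcal B\subset\mathcal P$ and has at most $N$ support points, then $\Phi(\xi)\ge c_N$.*

So the support grows whenever the maximin efficiency tends to zero. The starting point is an idea familiar from bell-shaped games [7]: if the value is small, the worst case must be attained at many parameters. Uniform finiteness bounds the number of isolated minima of $E(\xi,\cdot)$, and analyticity controls the intervals on which this function is constant.

COROLLARY 4.2. *Let the model be tame analytic, with $\mathcal X$ compact and $f$ continuous. Suppose that, along some sequence $\beta_n\in\mathcal P$,*

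$$I_m(x_1,\dots,x_m,\beta_n)/\Delta(\beta_n)\to0\qquad\text{for all fixed }x_1,\dots,x_m.\tag{4.1}$$

*Then the number of support points of standardized maximin $D$-optimal designs tends to infinity as $\mathcal B$ increases to $\mathcal P$.*

Condition (4.1) involves neither a rate nor uniformity in $x$, and it can be checked without finding the local designs.

EXAMPLE 4.3. Consider normal homoscedastic errors and

$$\eta(x,\theta)=P_1(x)+P_2(x)e^{-\beta x},\qquad x\in[0,1],\ \beta\ge1,$$

where $P_1$ and $P_2$ are polynomials of degrees $p$ and $q-1$ with unknown coefficients. We may take $f=(1,\dots,x^p,e^{-\beta x},\dots,x^qe^{-\beta x})^T$. For fixed $x$ the last coordinate is exponentially small in $\beta$, and the others are bounded. Design points of the form $t_i/\beta$ give $\Delta(\beta)\ge c\beta^{-p(p+1)-q(q+1)}$. Hence (4.1) holds for all $p\ge0$ and $q\ge1$. The case $p=0$, $q=1$ is Example 3.4 of [1], which required a detailed analysis of signs.

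EXAMPLE 4.4. Let $\eta(x,\beta)=h(\beta-x)$, $x\in\mathbb R$, with normal homoscedastic errors. Suppose that $h$ is tame, analytic and nonconstant, and that $h'(z)\to0$ as $|z|\to\infty$. Corollary 4.2 applies after the points $x=\pm\infty$ are added with $f=0$. For $h(z)=z/\log(2+z^2)$ the efficiency decays only like $(\log z)^{-2}$.

**5. Bayesian $D$-optimal designs in tame models and scale models.** For the Bayesian criterion a rate is still needed, but it no longer depends on $m$. We use the condition

$$\frac{\partial f_j}{\partial\beta}(\cdot,\beta)\in\operatorname{span}\{f_1(\cdot,\beta),\dots,f_m(\cdot,\beta)\},\qquad j=1,\dots,m-1.\tag{5.1}$$

It holds in smooth models whose variance is a function of the mean. Indeed, the left side of (1.1) is then the gradient of the variance-stabilized mean $h(x,\theta)$, and we may take $f$ to be this gradient at a fixed interior value of $\alpha$. If $h$ is twice continuously differentiable in $\theta$, then $\partial f_j/\partial\beta$ is the derivative of $\partial h/\partial\beta$ with respect to $\alpha_j$. By (1.1), $\partial h/\partial\beta$ stays in the span as $\alpha$ varies.

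THEOREM 5.1. *Let the model be tame analytic and satisfy* (5.1). *Assume* (2.1)–(2.4) *for a tame scale $\ell$ with a continuous positive derivative. If $\varphi(z)=o(1/z)$, then the number of support points of Bayesian $D$-optimal designs tends to infinity as $B\to\infty$.*

The proof shows that, on a fixed fraction of $\mathcal B$, an optimal design with few points can be inefficient in only one direction of the parameter space.

To see that the rate is sharp, we first study uniform priors in scale models. Let $m=1$, $\mathcal X=(0,\infty)$ and

$$f(x,\beta)^2=\omega(\beta)k(\beta x),\tag{5.2}$$

where $\omega>0$ and $k$ is positive and continuously differentiable. Assume that $e(t)=tk'(t)/k(t)$ is strictly decreasing, is negative for large $t$, and has a finite limit $a>0$ as $t\to0$.

THEOREM 5.2. *Consider the model* (5.2) *with the uniform prior on $[1,b]$.*

(i) *If $a\le1$, then for every $b>1$ the Bayesian $D$-optimal design is unique and has one support point.*

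(ii) *If $a>1$, then every Bayesian $D$-optimal design has at least $c\log b$ support points.*

Part (i) is closely related to the conditions on the shape of the prior density in [5]. Part (ii) shows that its range is exact.

EXAMPLE 5.3. The dilution assay $P(Y=1)=1-e^{-\beta x}$ has $k(t)=t^2/(e^t-1)$. The logistic model in the log dose, $P(Y=1)=\beta x/(1+\beta x)$, has $k(t)=t/(1+t)^2$. Both satisfy (2.1)–(2.3) with $\ell=\log$ and $\varphi(z)=Ce^{-z}$. Both have $a=1$, so one point is optimal however large $b$ is.

This contradicts Remark 4.2 of [1], according to which uniform priors satisfy (2.4) for $\ell=\log$. In fact the best constant is $c_1=\log b/(b-1)$, which tends to zero. Example 4.3 of [1], on $\eta=e^{-\beta x}$, relies on that remark. Its conclusion is nevertheless true. There $k(t)=t^2e^{-2t}$ and $a=2$, and points $x>1$ are dominated by $x=1$, so Theorem 5.2(ii) applies.

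We now enlarge a scale model so that (2.1) holds with $\ell(\beta)=\beta$. Let $\mathcal X=[-1,1]$ and $\mathcal P=[1,\infty)$, and consider normal homoscedastic errors with

$$\eta(x,\beta)=\begin{cases}Ax^{1/4}\Bigl(\dfrac{\beta}{1+\beta x}\Bigr)^{3/4},&0\le x\le1,\\[2mm] \arctan(\beta-y)+\arctan y+2\sqrt{\beta+y}-2\sqrt y,&x=-1/y,\ y\ge1.\end{cases}\tag{5.3}$$

THEOREM 5.4. *Let the constant $A$ be sufficiently large. The tame analytic model* (5.3) *satisfies* (2.1)–(2.3) *on all intervals $[1,b]$, with $\ell(\beta)=\beta$ and $\varphi(z)=C/(1+z)$. For every $b>1$, the Bayesian $D$-optimal design for the uniform prior has one support point. The number of support points of standardized maximin $D$-optimal designs tends to infinity with $b$.*

An example with $m$ parameters and $m$-point Bayesian designs is obtained by adding $m-1$ isolated design points with means $\alpha_1,\dots,\alpha_{m-1}$.

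**6. Conclusions.** In the full class of models with one nonlinear parameter, the maximin condition of [1] has the correct exponent, and the same polynomial condition is the correct one for Bayesian designs. A real difference between the criteria appears in tame analytic models. A maximin design can have bounded support only if its efficiency stays bounded away from zero, whereas a Bayesian design can keep a single point while the efficiency of local designs decays like $1/z$.

The exponent $\kappa$ describes the worst case, and the support may grow faster in a particular model. With $p\ge2$ nonlinear parameters the condition $\gamma>m$ is no longer sufficient (Appendix A.7). For $m=p=2$ the critical maximin exponent is $4$. For $m=p\ge3$ we show only that it lies between $2p$ and $p^2$.

## APPENDIX: PROOFS

**A.1. Proof of Theorem 3.1.** Let $B\ge1$. Part (i) of the following lemma, and part (ii) for $r=m$, are from [1].

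LEMMA A.1. *Assume* (2.1)–(2.3).

(i) *There are $n\le CB$ points $\beta_k\in\mathcal B$ with $\max_kQ(\beta,\beta_k)\ge\frac12$ on $\mathcal B$. The design $\bar\xi=n^{-1}\sum_k\xi[\beta_k]$ satisfies $E(\bar\xi,\beta)\ge cB^{-r}$ on $\mathcal B$.*

(ii) *For each design $\xi$ with $N$ points there are $K\le mN^r$ numbers $z_k$ and weights $u_k\ge0$ with $\sum u_k\le1$ such that*

$$E(\xi,\beta)\le C\sum_{k=1}^Ku_k\,\varphi(|\ell(\beta)-z_k|)\qquad(\beta\in\mathcal B).\tag{A.1}$$

PROOF. (i) Take a $\lambda$-net in the scale $\ell$. Since $M(\bar\xi,\beta)\ge n^{-1}M(\xi[\beta_k],\beta)$, we have $E(\bar\xi,\beta)\ge n^{-m}/2$. If $r<m$, the common points keep their weights in $\bar\xi$, and the Cauchy–Binet formula gives $n^{-r}/2$.

(ii) Let $\bar x$ be the list of the $m-r$ common points, and let $\xi$ have points $x_i$ and weights $w_i$. We claim that

$$|M(\xi,\beta)|\le\sum_{i_1<\dots<i_r}w_{i_1}\cdots w_{i_r}\,I_m(\bar x,x_{i_1},\dots,x_{i_r},\beta).\tag{A.2}$$

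For $r=m$ this is the Cauchy–Binet formula. Let $r<m$. A change of basis multiplies both sides by the same factor. So we may assume that the vectors $f(x,\beta)$ at the support points of $\xi[\beta]$ are the unit vectors, with the common points first. The Kiefer–Wolfowitz inequality $f^TM(\xi[\beta],\beta)^{-1}f\le m$ [8] then reads $\|f\|\le1$.

Let $M_{11}$ and $M_{22}$ be the diagonal blocks of $M(\xi,\beta)$ of orders $m-r$ and $r$. Fischer's inequality gives $|M|\le|M_{11}||M_{22}|\le|M_{22}|$, and $|M_{22}|$ equals the right side of (A.2). Now apply (2.3) and (2.1) to each term. $\square$

Let $\xi$ be optimal. We first show that $E(\xi,\beta)\ge cB^{-r}$ on a set of $\ell$-measure at least $3B/4$. In the maximin case this holds on all of $\mathcal B$. In the Bayesian case, (2.4), the arithmetic–geometric mean inequality and (2.5) give

$$\frac{c_1}{B}\int_{\mathcal B}\Bigl(\frac{E(\bar\xi,\beta)}{E(\xi,\beta)}\Bigr)^{1/m}\ell(d\beta)\le\frac1m\int d(x,\xi)\,d\bar\xi(x)\le1,$$

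and the claim follows from Markov's inequality.

Put $h=B/(8mN^r)$. The parameters with $|\ell(\beta)-z_k|<h$ for some $k$ have $\ell$-measure at most $B/4$. Hence, on a set of $\ell$-measure at least $B/2$, all these distances are at least $h$ and

$$cB^{-r}\le\sum_ku_k\,\varphi(|\ell(\beta)-z_k|).$$

In particular $\varphi(h)\ge cB^{-r}$, which proves (i). Integrating over the same set gives $cB^{1-r}\le\int_h^\infty\varphi\le Ch^{1-\gamma}$ in case (ii). Thus $h\le CB^{(r-1)/(\gamma-1)}$, that is, $N\ge cB^\kappa$. $\square$

**A.2. Proof of Theorem 3.2.** It suffices to treat $m=r$. For $m>r$ we add $m-r$ design points whose means are new parameters. Every optimal design gives weight $1/m$ to each of them, and its remaining part is proportional to an optimal design of the smaller model.

(A) *A class of regression models.* We start with a countable design space. Each point $x$ has a *type* $j(x)\in\{1,\dots,r\}$ and a sequence $a_x(l)\in[0,1]$, $l=0,1,\dots$. Choose disjoint closed intervals $T_1,\dots,T_r\subset(\frac14,\frac12)$. Let $\vartheta_j$ be a smooth nondecreasing function on $[0,1]$ that is $0$ to the left of $T_j$ and a right angle to the right of it. Extend $a_x$ to $[0,\infty)$ by

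$$a_x(l+t)=a_x(l)\cos^2\vartheta_{j(x)}(t)+a_x(l+1)\sin^2\vartheta_{j(x)}(t),\qquad0\le t\le1.$$

Put $f(x,\beta)=\sqrt{a_x(\beta)}\,e_{j(x)}$, where $e_j$ is the $j$th unit vector. This is a smooth function of $\beta$.

Since $SO(r)$ is connected, there is a smooth 1-periodic positively oriented orthonormal frame $o_1(\beta),\dots,o_r(\beta)$ with $o_r=e_j$ on $T_j+\mathbb Z$ for every $j$. Define

$$\eta(x,\theta)=\sum_{i<r}\alpha_i\,o_i(\beta)^Tf(x,\beta)+\int_0^\beta o_r(t)^Tf(x,t)\,dt .$$

The derivative $\partial f/\partial\beta$ vanishes outside $T_{j(x)}+\mathbb Z$ and is parallel to $o_r$ there. Hence (1.1) holds, and $S(\theta)$ has the columns $o_1,\dots,o_{r-1}$ and $o_r+\sum_i\alpha_io_i'$. Its determinant $1+\sum_i\alpha_io_r^To_i'$ is positive for all $\beta$ if $\alpha$ lies in a small ball about the origin. In this model

$$|M(\xi,\beta)|=\prod_{j=1}^rM_j(\beta),\qquad M_j(\beta)=\sum_{j(x)=j}\xi(\{x\})\,a_x(\beta).$$

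Moreover, $I_r(x_1,\dots,x_r,\beta)$ equals $\prod_ja_{x_j}(\beta)$ if the types are distinct, and zero otherwise.

To pass to $\mathcal X=[0,1]$, enumerate the functions $\eta(x,\cdot)$ as $\eta_1,\eta_2,\dots$ and use $\sum_n\chi_n(x)\eta_n(\theta)$. Here the $\chi_n$ are tent functions of height one whose disjoint supports accumulate only at $0$. In the examples below, $\eta_n$ and its gradient tend to zero locally uniformly, so the sum and its gradient are continuous. A point at which no $\chi_n$ equals one carries a fixed fraction, less than one, of the information at a peak. It therefore occurs in no optimal design and does not affect (2.3).

(B) *Narrow and broad points.* Put $s=\gamma/r$ and $\psi(z)=(1+|z|)^{-s}$. For each type and each integer $i\ge0$ there will be a *narrow* point with center $i$. Its sequence $\nu_i$ satisfies, for a constant $\sigma$,

$$\nu_i(i)=1,\qquad\nu_i(l)<\tfrac12\ \ (l\ne i),\qquad\nu_i(l)\le\psi(l-i),\qquad\sum_l\nu_i(l)\le\sigma.\tag{A.3}$$

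Put $A=5\sigma$. All other points are *broad*. The sequence of a broad point equals $A/|G|$ on a finite set $G$ with $|G|>2A$, and vanishes elsewhere.

A local design at $\tilde\beta$ is obtained by giving weight $1/r$ to one maximizer of $a_x(\tilde\beta)$ of each type. The maximum lies in $[\frac12,1]$ and is attained only by narrow points with $|i-\tilde\beta|\le1$. This gives (2.1) with $\varphi(z)=C(1+z)^{-\gamma}$. The functions $a_x$ have a common Lipschitz constant, which gives (2.2). For an integer $i$, the design $\xi[i]$ consists of the narrow points with center $i$. Also $\Delta\le r^{-r}$, with equality at the integers.

Let $\mathcal B=[0,L]$, and suppose that for each type the sets $G$ of some broad points partition $\{0,\dots,L\}$. If a design gives total weight $W_j$ to type $j$, then the arithmetic–geometric mean inequality yields

$$\Phi(\xi)\le r^r\min_{0\le l\le L}\prod_jM_j(l)\le r^r\prod_j\frac{\sum_{l=0}^LM_j(l)}{L+1}\le r^r\prod_j\frac{AW_j}{L+1}\le\Bigl(\frac A{L+1}\Bigr)^r.\tag{A.4}$$

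Giving weight $|G|/(r(L+1))$ to each point of the partitions makes $M_j=A/(r(L+1))$ throughout $\mathcal B$. This design attains the bound, so equality holds in (A.4) for every maximin design. Consequently, every maximin design uses only broad points with $G\subset\{0,\dots,L\}$, and its $M_j$ are constant on $\{0,\dots,L\}$.

(C) *The case $\gamma=r$.* Let

$$\nu_i(l)=\max\Bigl\{\frac1{(1+|l-i|)^2},\ \frac{1+i}{(2+i+l)^2}\Bigr\}.$$

Then (A.3) holds with $s=1$ and $\sigma=4$. For each type and each $k\ge3$, take a broad point with $G=\{0,\dots,L_k\}$, where $L_k=4^k$. Fix $L=L_k$.

We verify (2.3). The broad sequence with $G=\{0,\dots,L'\}$ is at most $4A\nu_{L'}$, and for $i>L$ we have $\nu_i\le4\nu_L$ on $\{0,\dots,L\}$. So on this set every sequence $a_{x_j}$ is at most $C\nu_{i_j}$ for some $i_j\le L$. Consecutive terms of $\nu_i$ differ by a factor of at most $4$. Hence, on $\mathcal B$,

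$$\prod_ja_{x_j}(\beta)\le C\sum_j\nu_{i_j}(\lfloor\beta\rfloor)^r\le C\sum_j|M(\xi[i_j],\beta)|.$$

Let $\xi^*$ be the uniform design on the $r$ broad points with $G=\{0,\dots,L\}$. By (B) it is the only maximin design, because $M_j(0)=M_j(L)$ excludes shorter sets. For the uniform prior,

$$d(x,\xi^*)=r\,\frac{L+1}{AL}\int_0^La_x(\beta)\,d\beta .$$

The integral equals $AL/(L+1)$ on the support of $\xi^*$. It is strictly smaller at every other point:

- For a narrow point it is at most $\sigma$.
- For a broad point with $L'>L$ it is $AL/(L'+1)$.
- For a broad point with $L'<L$ it is at most $A(L'+\frac12)/(L'+1)$, and $2(L'+1)<L+1$.

By (2.5), every Bayesian optimal design has the same support as $\xi^*$, and hence equal weights. This proves (i).

(D) *The case $\gamma>r$: construction.* Now $s>1$, and we put $\sigma=\sum_{l\in\mathbb Z}\psi(l)$. Divide the nonnegative integers into consecutive *levels* $k=0,1,\dots$. Level $k$ consists of $2^{kr}$ consecutive *cells*, each containing

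$$h_k=\bigl\lceil4A\,2^{k(r-1)/(s-1)}\bigr\rceil$$

integers. Let $L_k$ be the last integer of level $k$. Label the cells of this level bijectively by $\{1,\dots,2^k\}^r$ so that the labels of adjacent cells differ in one coordinate. A path that runs back and forth through the grid gives such a labeling.

For each type $j$, level $k$ and digit $q\le2^k$, take a broad point whose set $G$ is the union of the cells of level $k$ with $j$th coordinate $q$. Its height is $A/(2^{k(r-1)}h_k)\le Ch_k^{-s}$.

Since $r+(r-1)/(s-1)=1/\kappa$, the integers $l$ of level $k$ satisfy

$$1+l\asymp2^{k/\kappa},\qquad h_k\asymp(1+l)^\rho,\qquad\text{where }\rho=\frac{r-1}{\gamma-1}<1 .$$

Put $R(z)=R_0(z_0+\max\{z,0\})^\rho$ with $z_0\ge1$. Choose $R_0\ge12$ so large that $R\ge h_k+1$ on level $k$ for all $k$. Then choose $z_0$ so large that $R$ has Lipschitz constant at most $\frac12$. Every broad point satisfies

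$$a_x(\beta)\le CR(\beta)^{-s}.\tag{A.5}$$

Finally let $\nu_i(l)=\psi(l-i)$ for $|l-i|\le R(i)$, and $\nu_i(l)=0$ otherwise. Then (A.3) holds.

(E) *The case $\gamma>r$: optimal designs.* Fix $L=L_k$. The set $\mathcal X_k$ of broad points of levels at most $k$ has fewer than $r2^{k+1}\le CL^\kappa$ elements. By (B), it supports every maximin design.

Let $\xi$ maximize $\Psi$ among the designs on $\mathcal X_k$, and let $x\in\mathcal X_k$ have type $j$ and set $G$. Then $M_j$ has a constant value $\mu$ on $G$. The integers of $[0,L]$ are endpoints of disjoint intervals of length $\frac14$ in $[0,L]$ on which all functions $a_x$ are constant. Applying (2.5) on $\mathcal X_k$, we get

$$r\ge d(x,\xi)\ge\frac1L\cdot\frac{|G|}4\cdot\frac{A}{|G|\mu}.$$

So $M_j\ge A/(4rL)$ at all integers of $\mathcal B$, and hence on $\mathcal B$. It follows that $d(x,\xi)\le4r\sigma/A<r$ at narrow points. At broad points of higher levels, $d(x,\xi)=0$. Thus $\xi$ is Bayesian optimal, and every Bayesian optimal design is supported in $\mathcal X_k$.

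(F) *The case $\gamma>r$: condition* (2.3). For $i\in\mathbb Z$ put

$$P_i(\beta)=\psi(\beta-i)^r\,\mathbf 1\{|\beta-i|\le R(i)-1\}.$$

For $0\le i\le L$ we have $|M(\xi[i],\beta)|\ge cP_i(\beta)$. For other $i$, the Lipschitz bound gives $P_i\le P_{i^*}$ on $\mathcal B$, where $i^*$ is the endpoint of $\mathcal B$ nearest to $i$. It therefore suffices to bound $\Pi(\beta)=\prod_ja_{x_j}(\beta)$, where $x_j$ has type $j$, by a constant times a sum of at most $r$ functions $P_i$. Since $|\beta-i|\le R(i)$ implies $|\beta-i|\le2R(\beta)$, we have

$$P_i(\beta)>0\quad\Longrightarrow\quad P_i(\beta)\ge cR(\beta)^{-\gamma}.\tag{A.6}$$

*Suppose that all $x_j$ are broad.* If $\Pi(\beta)>0$ and $\beta\in[l,l+1]$, then each of their sets contains $l$ or $l+1$. If they have the same level, their digits form a label. Because adjacent labels differ in one coordinate, $l$ or $l+1$ lies in the cell with this label. If their levels differ, $l$ is the last integer of the lowest of these levels. In both cases $\Pi$ vanishes at distance greater than one from a single cell. For any $i$ in that cell, (A.5) and (A.6) give $\Pi\le CP_i$.

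*Suppose that some $x_j$ is narrow.* If $r=1$, then $x_1$ is itself a local design, and $\nu_i\le\nu_L$ on $\{0,\dots,L\}$ for $i>L$. So (2.3) holds.

Let $r\ge2$, and let $i_1\le\dots\le i_n$ be the centers of the narrow points. A single center is listed twice, so that $2\le n\le r$. Put $i_1'=i_1+4$, $i_n'=i_n-4$, and $i_u'=i_u$ otherwise. We show that $\Pi\le C\sum_uP_{i_u'}$.

Let $\Pi(\beta)>0$, so that $|\beta-i_u|\le R(i_u)+1$ for all $u$. Take $u=1$ if $\beta\ge i_1$, and $u=n$ otherwise. Then

$$|\beta-i_u'|\le\max\{4,R(i_u)-3\}\le R(i_u')-1,$$

and (A.6) gives $\sum_uP_{i_u'}(\beta)\ge cR(\beta)^{-\gamma}$.

Now let $i_v$ be the center nearest to $\beta$. If $|\beta-i_v|\ge R(\beta)/4$, every factor of $\Pi(\beta)$ is at most $CR(\beta)^{-s}$, and we are done. Otherwise every factor is at most $C\psi(\beta-i_v)$. In this case $D=|\beta-i_v'|\le R(\beta)/4+4$, and $R\ge12$ gives $D\le R(\beta)-D/2-1\le R(i_v')-1$. Hence $\Pi(\beta)\le CP_{i_v'}(\beta)$. $\square$

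**A.3. Proofs of Theorem 4.1 and Corollary 4.2.** By Carathéodory's theorem, $\Delta(\beta)$ is a maximum over designs with a bounded number of points, so $\Delta$ is tame. Let $\Xi_N$ be the set of designs with at most $N$ points, parametrized by their points and weights. Then $E$ is tame on $\Xi_N\times\mathcal P$.

(A) *Intervals of constant efficiency.* For $\xi\in\Xi_N$, let $F(\xi)$ be the open set of interior points of $\mathcal P$ near which $E(\xi,\cdot)$ is a positive constant. The union $U$ of these sets is tame and open. So it has finitely many components $U_1,\dots,U_q$.

If $F(\xi)$ meets $F(\xi')$, then $|M(\xi,\cdot)|$ is a positive multiple of $|M(\xi',\cdot)|$ on an interval. By analyticity this holds on $\mathcal P$, and so $F(\xi)=F(\xi')$. The distinct sets $F(\xi)$ are thus disjoint and open. By connectedness, each $U_i$ lies in a single set $F(\zeta_i)$, and $E(\zeta_i,\cdot)$ equals a constant $v_i>0$ on $U_i$. Put $v_0=\min\{1,v_1,\dots,v_q\}$.

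(B) *Level sets.* By uniform finiteness there is a $K\ge1$ such that every set

$$Z=\{\beta\in\mathcal P:E(\xi,\beta)=v\},\qquad\xi\in\Xi_N,\ v>0,$$

has at most $K$ components. The interior of $Z$ lies in $U$, so $Z\setminus U$ has at most $2K$ points. For nonempty $Z$, let $\zeta$ be the average of $\zeta_1,\dots,\zeta_q$ and the local designs at these points. Then

$$E(\zeta,\beta)\ge c_N:=v_0(q+2K)^{-m}\qquad(\beta\in Z).$$

(C) *Improving a design.* Let $\xi\in\Xi_N$ be maximin optimal on $\mathcal B$, and put $v=\Phi(\xi)$. By compactness, some finite mixture of local designs is nonsingular throughout $\mathcal B$, so $v>0$. Suppose that $v<c_N$. Take $Z$ and $\zeta$ from (B) and put $\xi_\varepsilon=(1-\varepsilon)\xi+\varepsilon\zeta$.

The compact set $\{\beta\in\mathcal B:E(\zeta,\beta)\le v\}$ does not meet $Z$. On it we therefore have $E(\xi_\varepsilon,\cdot)\ge(1-\varepsilon)^mE(\xi,\cdot)>v$ for small $\varepsilon>0$. On the rest of $\mathcal B$, the concavity of $E^{1/m}$ in the design gives $E(\xi_\varepsilon,\cdot)>v$. Hence $\Phi(\xi_\varepsilon)>v$, a contradiction. This proves Theorem 4.1.

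If Corollary 4.2 failed, there would be intervals increasing to $\mathcal P$ with maximin designs in a fixed $\Xi_N$. Along a subsequence their points and weights converge. The limit design satisfies $E(\xi,\cdot)\ge c_N$ on $\mathcal P$, which contradicts (4.1) by the Cauchy–Binet formula. $\square$

**A.4. Proof of Theorem 5.1.** Let $B\ge1$, and let $\xi$ be Bayesian optimal with at most $N$ points $x_i$ and weights $w_i$. In this proof constants may depend on $N$. We use the variable $t=(\ell(\beta)-\ell(\beta_{\min}))/B\in[0,1]$, and a prime denotes differentiation in $t$.

By analyticity, $M(\xi,t)$ is nonsingular except at finitely many $t$. Write $M(\xi,t)=\Lambda\Lambda^T$ with $\Lambda$ lower triangular and positive on the diagonal. Put

$$u(x,t)=\Lambda(t)^{-1}f(x,t),\qquad U_{ij}(t)=\sqrt{w_i}\,u_j(x_i,t).$$

Then $\sum_iU_{ij}U_{ik}=\delta_{jk}$, and in particular $|U_{ij}|\le1$. By (2.4) and (2.5),

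$$\int_0^1\|u(x,t)\|^2\,dt\le m/c_1\qquad(x\in\mathcal X).\tag{A.7}$$

(A) *An interval of slow variation.* The functions $U_{ij}'$ are tame jointly in $t$, the design and the endpoints of $\mathcal B$. Hence there is a $K_N$ such that, for all $T$, each of the sets

$$\{t:U_{ij}'>T\},\qquad\{t:U_{ij}'<-T\},\qquad\{t:\max_{i,j}|U_{ij}'|\le T\}$$

has at most $K_N$ components. Singular values of $t$ are excluded from all three sets.

A component of one of the first two sets has length at most $2/T$. For $T=8mNK_N$ the third set therefore has measure at least $\frac12$. So it contains a closed interval $J$ of length $1/(3K_N)$.

(B) *Only the last coordinate of $u$ can be large.* Let $j<m$. The function $u_j$ is a combination of $f_1,\dots,f_j$ with coefficients that depend only on $t$. By (5.1),

$$u_j'(x,t)=\sum_{k=1}^mb_{jk}(t)\,u_k(x,t)\qquad\text{for all }x.$$

Evaluating at the support points gives $b_{jk}=\sum_iU_{ij}'U_{ik}$, so $|b_{jk}|\le NT$ on $J$. Together with (A.7), this yields

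$$\max_Ju_j(x,\cdot)^2\le\frac1{|J|}\int_Ju_j^2\,dt+2\int_J|u_ju_j'|\,dt\le C\qquad(x\in\mathcal X,\ j<m).$$

(C) *Conclusion.* For any design $\zeta$ and $t\in J$, Hadamard's inequality gives

$$\frac{E(\zeta,t)}{E(\xi,t)}=\Bigl|\int uu^T\,d\zeta\Bigr|\le C\int u_m(x,t)^2\,d\zeta(x).$$

By (A.7), the integral of this ratio over $J$ is bounded. Summing over the local designs of Lemma A.1(i), we obtain

$$\int_JE(\xi,t)^{-1}\,dt\le CB.$$

On the other hand, put $\delta=|J|/(4mN^m)$. By (A.1), $E(\xi,t)\le C\varphi(\delta B)$ on at least half of $J$. Hence $B\varphi(\delta B)\ge c$, which is impossible for large $B$. $\square$

**A.5. Proof of Theorem 5.2.** The factor $\omega$ cancels in (2.5). With $H(\beta)=\sum_iw_ik(\beta x_i)$ we have

$$d(x)=d(x,\xi)=\frac1{b-1}\int_1^b\frac{k(\beta x)}{H(\beta)}\,d\beta .$$

(i) Let $x_b$ be the solution of $\int_1^be(\beta x)\,d\beta=0$, and take $\xi=\delta_{x_b}$. Then $d(x_b)=1$ and $d'(x_b)=0$. The function $h(\beta)=\beta/k(\beta x_b)$ has a positive derivative, because $e<1$. Integration by parts gives

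$$\frac{(b-1)\,x\,d'(x)}{k(bx)}=h(b)-h(1)\frac{k(x)}{k(bx)}-\int_1^bh'(\beta)\frac{k(\beta x)}{k(bx)}\,d\beta .$$

For $\beta<b$ the ratio $k(\beta x)/k(bx)$ is strictly increasing in $x$, since $e(\beta x)>e(bx)$. So the right side is strictly decreasing, and $d(x)<1$ for $x\ne x_b$. The assertion follows from (2.5).

(ii) Let $b\ge2$, and let $\xi$ be optimal with $N$ points. Since $e$ is decreasing and eventually negative, there are $R,T>1$ with $k(t)\le\frac12k(t/R)$ for $t\ge T$. Splitting the integral at $\beta=T/x_i$, we find

$$1=d(x_i)\le\frac{T}{(b-1)w_ix_i}+\frac12d(x_i/R).$$

As $d\le1$, this gives $w_ix_i\le2T/(b-1)$. The integral $\int_0^\infty k(t)t^{-2}\,dt$ is finite because $a>1$ and $k$ is bounded. Therefore

$$\int_1^bH(\beta)\beta^{-2}\,d\beta\le C\sum_iw_ix_i\le\frac{CN}{b-1}.$$

Next integrate $d(x)\le1$ over $[1/(2b),1]$ with respect to $dx/x$. For each $\beta\in[1,b]$ the product $\beta x$ covers $[\frac12,1]$, so

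$$\int_1^bH(\beta)^{-1}\,d\beta\le C(b-1)\log(2b).$$

The Cauchy–Schwarz inequality now gives $(\log b)^2\le CN\log(2b)$. $\square$

**A.6. Proof of Theorem 5.4.** For $x>0$ and $y\ge1$ we have

$$f(x,\beta)^2=\frac{9A^2}{16\beta}\,k(\beta x),\qquad k(t)=\frac{t^{1/2}}{(1+t)^{7/2}},$$

$$f(-1/y,\beta)=g(y,\beta):=\frac1{1+(\beta-y)^2}+\frac1{\sqrt{\beta+y}}.$$

(A) *The Bayesian design.* Theorem 5.2(i) applies to $k$ with $a=\frac12$. The point $x_b$ is determined by

$$\int\frac{\beta x_b}{1+\beta x_b}\,\pi(d\beta)=\frac17.$$

This gives $bx_b\ge\frac16$. Since $\pi([b/2,b])\ge\frac12$, it also gives $bx_b\le1$. Hence $f(x_b,\beta)^2\ge cA^2(\beta b)^{-1/2}$ on $[1,b]$, and

$$d(-1/y,\delta_{x_b})\le\frac{C}{A^2(b-1)}\int_1^b\sqrt{\beta b}\,\Bigl(\frac1{1+(\beta-y)^2}+\frac1\beta\Bigr)d\beta\le\frac{C}{A^2}.$$

These constants are absolute: the integral is at most $6b$, and at most $4(b-1)$ if $b\le2$. Fix $A$ so that the bound is less than one. By A.5 and (2.5), $\delta_{x_b}$ is the unique Bayesian optimal design.

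(B) *Conditions* (2.1)–(2.3). We have $1\le g(\beta,\beta)^2\le\Delta(\beta)\le C$. For $x\ne0$ we have $|\partial\log f/\partial\beta|\le2$. Thus $Q(\beta,\tilde\beta)\ge e^{-8|\beta-\tilde\beta|}$, which gives (2.2).

Put $\beta_0=\max\{4,2A^2\}$, and note that $f^2\le A^2/\beta$ for $x\ge0$. If $\tilde\beta\ge\beta_0$, a local design can only use points $-1/y$ with $|y-\tilde\beta|\le1$. Since $|\partial\log g/\partial y|\le1$,

$$e^{-2}g(\tilde\beta,\beta)^2\le M(\xi[\tilde\beta],\beta)\le e^2g(\tilde\beta,\beta)^2.\tag{A.8}$$

If $\tilde\beta<\beta_0$, a local design can only use points with $x>0$ or $y\le\beta_0+1$, and so $M(\xi[\tilde\beta],\beta)\le C/\beta$. In both cases $Q(\beta,\tilde\beta)\le C/(1+|\beta-\tilde\beta|)$, which is (2.1).

For $b<\beta_0$, condition (2.3) follows from $Q\ge e^{-8\beta_0}$. For $b\ge\beta_0$ it follows from (A.8), with these choices:

- If $x\ge0$ or $y\le\beta_0$, take $\tilde\beta=\beta_0$, since then $f^2\le C/\beta\le Cg(\beta_0,\beta)^2$.
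- If $\beta_0<y\le b$, take $\tilde\beta=y$.
- If $y>b$, take $\tilde\beta=b$, since $g(y,\cdot)\le g(b,\cdot)$ on $[1,b]$.

(C) *The maximin design.* The function $f$ is continuous on $[-1,1]\times\mathcal P$, and $f(x,\beta)\to0$ as $\beta\to\infty$ for each $x$. Since $\Delta\ge1$, Corollary 4.2 applies. $\square$

**A.7. Several nonlinear parameters.** Let $\beta$ range over a cube of side $B$ in $\mathbb R^p$, and use the Euclidean distance in (2.1) and (2.2). Appendix A.3 of [1] asserts that the maximin theorem remains valid. However, the net in Lemma A.1(i) now has of order $B^p$ points. The comparison design then has efficiency at least $cB^{-mp}$, so the argument proves the theorem for $\gamma>mp$. The condition $\gamma>m$ is not enough.

PROPOSITION A.2. *Let $m=p\ge2$ and $0<\gamma<2p$. There is a normal homoscedastic model with $\theta=\beta\in\mathbb R^p$ that satisfies* (2.1)–(2.3) *with $\varphi(z)=C(1+z)^{-\gamma}$ and whose standardized maximin $D$-optimal design has exactly $p$ points on each of a sequence of cubes increasing to $\mathbb R^p$.*

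PROOF. Put $s=\gamma/p<2$, $\langle z\rangle=(1+\|z\|^2)^{1/2}$ and $L_k=T^k$, with constants $A$ and $T$ chosen below. Let $\chi_j$ be smooth and compactly supported, with $\chi_j(z)=z_j$ on $[-1,1]^p$. For $j\le p$, take narrow points indexed by $y\in\mathbb R^p$ and broad points indexed by $k\ge1$, with the respective means

$$(\beta_j-y_j)\langle\beta-y\rangle^{-s/2}\qquad\text{and}\qquad AL_k^{1-s/2}\chi_j(\beta/L_k).$$

The design space can be compactified by one point with $f=0$, after subtracting from each mean its value at $\beta=0$.

The Jacobian of $z\mapsto z\langle z\rangle^{-s/2}$ is symmetric, with eigenvalues between $(1-s/2)\langle z\rangle^{-s/2}$ and $\langle z\rangle^{-s/2}$. If $T$ is large in terms of $A$, all gradients have norm at most one, with equality only for narrow points with $y=\beta$. So $\xi[\beta]$ is uniform on these $p$ points, $\Delta=p^{-p}$, and $Q(\beta,\tilde\beta)\asymp\langle\beta-\tilde\beta\rangle^{-\gamma}$ is a continuous function of $\beta-\tilde\beta$. This gives (2.1) and (2.2).

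Every design point satisfies $\|f\|^2\le C\langle\beta-y\rangle^{-s}$ for some $y$, with $y=0$ for broad points. On a cube we may replace $y$ by its projection onto the cube. Hadamard's inequality and the arithmetic–geometric mean inequality then give (2.3).

Now average $\|f(x,\cdot)\|^2$ over $[-L_k,L_k]^p$. For the broad points of index $k$ the average is $A^2L_k^{-s}$, and for larger indices it is smaller. For narrow points it is at most $CL_k^{-s}$, because $s<p$. For smaller indices it is at most $CT^{s-p}A^2L_k^{-s}$. In these two bounds $C$ does not depend on $A$ or $T$. Choosing first $A$ and then $T$ large makes the broad points of index $k$ the only maximizers.

Since $E=p^p|M|\le(\operatorname{tr}M)^p$, it follows that $\Phi(\xi)\le(A^2L_k^{-s})^p$. Equality holds exactly for the uniform design on those $p$ points. $\square$
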